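\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ef}{\mathit{Eff}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\title{Good Zero-Error Codes for $K$-user Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines the $K$-user interference channels on which zero-error codes are more efficient than time sharing. The channel is linear, with single antennas, constant real gains and nonzero direct gains. Efficiency, introduced by Jafarian and Vishwanath, is the sum rate divided by the logarithm of the output range. Call a matrix a \emph{chain} if, after relabeling the users, it agrees with a rank-one matrix on and above the diagonal. If the matrix of absolute gains is a chain, the best efficiency is one. Otherwise it is at least $1+c/(K\log K)$, where $c>0$ is an absolute constant, and for integer gains scalar integer codebooks suffice. This gap is optimal up to a factor of order $\log K$. The codes are built by aligning interference into sets that pack well and then filling the remaining space with one codebook common to all receivers.
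\end{abstract}

\section{Introduction}
Time sharing gives one degree of freedom (DoF) on any interference channel, and it was once conjectured that a fully connected channel with constant gains has no more \cite{HN}. Alignment disproved this, first for specially chosen gains \cite{CJS,EO} and then for almost all gains \cite{CJW,MGMK}. Results for almost all gains, however, say nothing about a given matrix. Integer matrices are among the exceptions: for $K\ge3$, a fully connected one has strictly fewer than the generic $K/2$ DoF \cite{EO}.

Jafarian and Vishwanath \cite{JV} showed that integer gains have a compensating advantage. Lattice codes remove the noise and leave a discrete deterministic interference channel (DD-IFC). A zero-error code of \emph{efficiency} $e$ for the DD-IFC then yields the sum rate $\frac e2\log\mathrm{SNR}$ on the Gaussian channel, at every SNR. They call a code ``good'' if its layered version has efficiency greater than one. They construct good codes from arithmetic progressions for several families of matrices that satisfy divisibility or coprimality conditions. This leaves the basic question of which channels have good codes.

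In the negative direction, Cadambe and Jafar \cite{CJ} found a condition under which three users have only one DoF. Rank-one matrices \cite{JoV}, and matrices whose upper triangle is that of a rank-one matrix \cite{Tun}, also have one DoF. In the positive direction, the entropy formulas of Wu, Shamai and Verd\'u \cite{WSV} and of Stotz and B\"olcskei \cite{SB} give lower bounds for individual matrices. Those bounds allow a vanishing probability of error and do not produce zero-error codes. With zero error, having few interference values is not enough. Their translates must also pack, and they must do so at all receivers at once.

We answer the question for every $K$ and every real matrix with nonzero diagonal. The only obstruction is a rank-one upper triangle up to signs. Outside this case the efficiency exceeds one by an amount that does not depend on the gains, and we determine the smallest such amount up to a factor of order $\log K$. We know of no earlier necessary and sufficient condition for zero-error codes, even for $K=3$. The converse is an elementary counterpart of the bounds in \cite{CJ,Tun}, and the contribution is the construction. It uses the theorem of Gargano, K\"orner and Vaccaro on families of graphs \cite{GKV}, in the coloring form considered by Simonyi \cite{Sim}, and the lattice of the notched cube tiling \cite{Stein}. We prove the cases of both that we need.

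Section \ref{sec:model} gives the model and Section \ref{sec:prelim} the notation. Section \ref{sec:main} states the results and outlines the approach. Section \ref{sec:eff} proves the results on efficiency. Section \ref{sec:noisy} returns to channels with noise, and Section \ref{sec:conc} concludes.

\section{Channel Model}
\label{sec:model}
Let $K\ge2$ and let $H=(h_{ij})$ be a real $K\times K$ matrix with nonzero diagonal. In the DD-IFC, Receiver $i$ observes $y_i=\sum_jh_{ij}x_j$. A code of length $n$ is a tuple $\C=(\C_1,\dots,\C_K)$ of finite nonempty subsets of $\R^n$. Its output sets are the Minkowski sums $\Y_i=\sum_jh_{ij}\C_j$. User $i$ is \emph{active} if $|\C_i|>1$, and we assume that some user is active.

\begin{defin}
A code is \emph{decodable} if, for every active $i$, the output $y_i$ determines $x_i$ and distinct points of $\Y_i$ are at $\ell_\infty$ distance at least one. Its \emph{efficiency} is
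\[
\ef(\C)=\frac{\sum_j\log|\C_j|}{n\log W},\qquad W=1+\max_i\operatorname{diam}_\infty\Y_i .
\]
The supremum over all decodable codes is denoted by $\ef(H)$.
\end{defin}

The distance condition is automatic for integer gains and integer codebooks. For nonnegative integer gains and scalar integer codebooks with least element zero, $W$ and $\ef(\C)$ are the quantities $W_{\max}$ and efficiency of \cite{JV}.

A decodable code can be layered as in \cite{JV}. The codebooks $\sum_{t=0}^{k-1}W^t\C_j$ are again decodable. Indeed, the highest layer in which two outputs differ contributes at least $W^t$ to some coordinate, and the lower layers contribute at most $W^t-1$. The layered code has $k$ times the rate, and its output diameters are at most $W^k-1$.

\section{Preliminaries and Notation}
\label{sec:prelim}
Logarithms are to base two. We write $[a]=\{0,\dots,a-1\}$, $|H|=(|h_{ij}|)$, and $H[S]$ for the principal submatrix on a set $S$ of users. A sum $T+Y$ of finite sets is \emph{direct} if $|T+Y|=|T||Y|$.

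\begin{defin}
A matrix with nonzero diagonal is a \emph{chain} if the users can be numbered so that $h_{ij}=\alpha_i\beta_j$ for all $i\le j$, for some nonzero numbers $\alpha_i,\beta_j$.
\end{defin}

The entries below the diagonal are unrestricted. The chain property passes to principal submatrices and is unchanged by scaling rows and columns.

Decodability and $W$ depend on a code only through the symmetric sets $\C_j-\C_j$. They are therefore unchanged when the sign of any entry of $H$ is reversed, and the channels $H$ and $|H|$ have the same decodable codes with the same efficiencies.

Suppose that $H$ is nonnegative with unit diagonal, and put $a_{ij}=\log h_{ij}\in[-\infty,\infty)$. A real function $f$ on a set $S$ of users defines a directed graph $G_f$ on $S$ by
\[
i\to j\quad\Longleftrightarrow\quad f(j)-f(i)\ne a_{ij}.
\]
We call $f$ a \emph{potential} on $S$ if $G_f$ has no directed cycle. The vertices of an acyclic graph can be numbered so that all arcs point backward. Hence $H[S]$ is a chain if and only if it has a potential. In that case the logarithm of its first row is one, so the property can be tested in $O(K^3)$ arithmetic operations. A potential has no cycle of length two, which means that
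\begin{equation}
\label{two}
f(j)-f(i)\in\{a_{ij},\,-a_{ji}\}\qquad(i,j\in S).
\end{equation}
If the two values in (\ref{two}) differ, each of them leaves exactly one arc between $i$ and $j$, and the two arcs are opposite.

A \emph{cycle of Receiver $r$} is a directed cycle of $G_f$, where $f(j)=a_{rj}$ on the set of $j$ with $h_{rj}>0$. Such a cycle avoids $r$, since no arc leaves $r$. Receiver $r$ is \emph{obstructed on $S$} if $h_{rj}=0$ for some $j\in S$ or if it has a cycle inside $S$.

\section{Main Results and Our Approach}
\label{sec:main}
\begin{thm}
\label{main}
There is an absolute constant $c>0$ such that the following holds for every $K\ge2$ and every real $K\times K$ matrix $H$ with nonzero diagonal.
\begin{enumerate}
\item If $|H|$ is a chain, then $\ef(H)=1$.
\item Otherwise there is a decodable code with
\[
\ef(\C)\ge1+\frac{c}{K\log K}.
\]
If $H$ is an integer matrix, its codebooks can be taken to be subsets of $\Z$.
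\end{enumerate}
\end{thm}

Thus an integer channel has a good code in the sense of \cite{JV} exactly when $|H|$ is not a chain. The criterion is constant on the equivalence classes of matrices defined there. The next theorem shows that the gap cannot be much larger.

\begin{thm}
\label{sharp}
Let $K\ge3$. Put $h_{i,i+1}=2$, with indices modulo $K$, and let all other entries be one. Then $1<\ef(H)\le1+1/(K-1)$.
\end{thm}

\begin{cor}
\label{gauss}
Let $H$ be an integer matrix with nonzero diagonal such that $|H|$ is not a chain. For every power constraint $P\ge1$, the Gaussian interference channel with matrix $H$ and unit noise variance has sum capacity at least $\bigl(1+\frac{c}{K\log K}\bigr)\frac12\log P$.
\end{cor}

\begin{cor}
\label{bounded}
Let $H$ be real with nonzero diagonal. Let $C_0(A)$ be its zero-error sum capacity when each input has magnitude at most $A$ and each output is perturbed by arbitrary noise of magnitude less than $1/2$. As $A\to\infty$, we have $C_0(A)=\log A+O_H(1)$ if $|H|$ is a chain, and $C_0(A)\ge\bigl(1+\frac{c}{K\log K}\bigr)\log A-O_H(1)$ otherwise.
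\end{cor}

\begin{rem}
The absolute values are particular to zero error. The matrix with rows $(1,0,0)$, $(1,-1,0)$, $(1,1,1)$ has efficiency one by Theorem \ref{main}, although its Gaussian channel has more than one DoF \cite{WSV,SB}.
\end{rem}

The construction starts from codes on which no range or distance condition is imposed.

\begin{defin}
A \emph{primary code} is a tuple of finite nonempty sets $A_j\subset\R^d$ such that, for each $i$, the output in $Y_i=\sum_jh_{ij}A_j$ determines $x_i$. Its rate is $\rho=\sum_j\log|A_j|$. A \emph{patch} for a finite set $Y$ is a finite nonempty set $T$ with $T+Y$ direct. The \emph{cost} and the \emph{size} of the patch are
\[
\log\frac{|T+Y-Y|}{|T|}\qquad\text{and}\qquad\log(|T||Y|).
\]
Given a patch for $Y_i$, the \emph{margin} at Receiver $i$ is $\rho$ minus its cost.
\end{defin}

The cost measures the room taken by one copy of $Y$ in a packing. Cost and size are unchanged when $T$ and $Y$ are scaled together. Rates, margins and sizes add under Cartesian products.

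\medskip\noindent{\bf Step 1:} We show that a positive margin at every receiver suffices, even if the receivers use unrelated patches.

\begin{thm}
\label{pack}
Let $V$ be a set of users. Suppose that a primary code for $H[V]$ has, at each receiver in $V$, a patch with margin at least $\mu>0$ and size at most $\sigma$. Then
\[
\ef(H)\ge1+\frac{\mu}{2\sigma}.
\]
If $H$ is an integer matrix and the primary code is rational, this bound is approached by scalar integer codes.
\end{thm}

\noindent{\bf Step 2:} We take a minimal set $V$ on which $|H|$ is not a chain. Each receiver in $V$ is obstructed on at most three users. Those users can give it a positive margin while costing the other receivers almost nothing. The product of these primary codes satisfies the hypothesis of Theorem \ref{pack}.

\begin{ex}
Take $K=3$ in Theorem \ref{sharp}, with $A_1=\{0\}$, $A_2=\{0,1\}$ and $A_3=\{0,2\}$. The output sets are $\{0,2,4\}$, $\{0,1,4,5\}$ and $\{0,1,2,3\}$, and each of them tiles $\Z$. The product of the three cyclic shifts of this code has $64$ input tuples. Each of its output sets has $48$ points and tiles $\Z^3$. Large patches therefore give margins close to $\log(4/3)$.

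Binary alphabets do not always pack so well. The set $\{0,1\}+3\{0,1\}$ has four points, but it has the same differences as $\{0,\dots,4\}$ and so takes the room of five. Step 2 must prevent such losses from accumulating.
\end{ex}

\section{Efficiency of DD-IFCs}
\label{sec:eff}
By Section \ref{sec:prelim}, we may assume throughout that $H$ is nonnegative.

\subsection{From Patches to Codes}
The first lemma turns a patch into a coloring.

\begin{lem}
\label{color}
Let $S,D\subset\Z$ be finite and nonempty, with $D=-D$ and $(S-S)\cap D=\{0\}$. Then $[U]$ can be colored with at most $1+4(|S+D|/|S|)\ln U$ colors so that the difference of two distinct integers of the same color is never in $D$.
\end{lem}
\begin{proof}
Mark each integer independently with probability $p=1/(2|S+D|)$. Select $x$ if $x-S-D$ contains exactly one marked integer and that integer lies in $x-S$. Suppose that $x=t+s$ and $x'=t'+s'$ are selected, with $t,t'$ marked and $x-x'\in D$. Then $t'\in x-S-D$, so $t=t'$ and hence $s=s'$. The selected integers thus form a valid color class. Each $x$ is selected with probability at least $|S|p(1-p)^{|S+D|}\ge|S|/(4|S+D|)$. By the union bound, the stated number of independent trials covers $[U]$ with positive probability.
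\end{proof}

Taking the product of several colorings would add their rates. The next lemma, a form of the results in \cite{GKV,Sim}, pays only for the largest.

\begin{lem}
\label{common}
Let $\chi_1,\dots,\chi_K:[U]\to\Z/M\Z$ be colorings and let $n=l^K$. There is a set $\mathcal B\subset[U]^n$ with $|\mathcal B|\ge U^nM^{-(l+1)^K}$ that has the following property. For all distinct $b,b'\in\mathcal B$ and every $i$, some position $u$ satisfies $b_u\ne b'_u$ and $\chi_i(b_u)=\chi_i(b'_u)$.
\end{lem}
\begin{proof}
Index the positions by $[l]^K$, and let $e_1,\dots,e_K$ be the unit vectors. For each $w\in[l+1]^K$ form the check sum $\sum_i\chi_i(b_{w-e_i})$, omitting positions that are out of range. Let $\mathcal B$ be a largest set of words on which all check sums agree. Given $b\ne b'$ in $\mathcal B$ and $i$, choose a position $u$ at which they differ and whose $i$th coordinate is as large as possible. All other positions in the check sum at $u+e_i$ have a larger $i$th coordinate, so $b$ and $b'$ agree there. Hence $\chi_i(b_u)=\chi_i(b'_u)$.
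\end{proof}

\begin{proof}[Proof of Theorem \ref{pack}]
Users outside $V$ stay silent. Assume that $1\in V$, let $T_i$ be the patches, and put $E_i=T_i+Y_i$. We use $m$ copies of the primary code. Implied constants in this proof do not depend on $m$ or $l$.

\emph{Projection.} Let $\gamma=1+\max_ih_{i1}$. The sets $(E_i-E_i)^m$, $i\in V$, contain at most $K2^{2\sigma m}$ nonzero vectors in total. Each of these has a coordinate of magnitude at least a fixed $\delta>0$. For $g$ uniform on $[U]^{dm}$ and any such vector $z$,
\[
\Pr\bigl(|\langle g,z\rangle|<\gamma\bigr)\le(2\gamma/\delta+1)/U .
\]
We can therefore fix $U=\Theta(2^{2\sigma m})$ and $g$ so that $\phi=\langle g,\cdot\rangle$ satisfies
\begin{equation}
\label{sep}
|\phi(z)|\ge\gamma\quad\text{for all nonzero }z\in(E_i-E_i)^m,\ i\in V.
\end{equation}

\emph{Coloring.} For $i\in V$ with $h_{i1}>0$, let
\[
D_i=\{b\in\Z:\ |h_{i1}b-\phi(y)|<1\text{ for some }y\in(Y_i-Y_i)^m\}.
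\]
For $t\in T_i^m$, let $s(t)$ be an integer nearest to $\phi(t)/h_{i1}$, and let $S_i$ be the set of these integers. If $s(t)-s(t')\in D_i$, then $|\phi(t-t'-y)|<\gamma$ for some $y\in(Y_i-Y_i)^m$. By (\ref{sep}) we get $t-t'=y$, and directness gives $t=t'$. Hence $|S_i|=|T_i|^m$ and $(S_i-S_i)\cap D_i=\{0\}$. Every point of $S_i+D_i$ is within a bounded distance of $h_{i1}^{-1}\phi((T_i+Y_i-Y_i)^m)$, so $|S_i+D_i|=O(|T_i+Y_i-Y_i|^m)$. Lemma \ref{color} gives colorings $\chi_i$ of $[U]$ with
\[
M=O\bigl(m2^{m(\rho-\mu)}\bigr)
\]
colors. For the remaining $i$, let $\chi_i$ be constant. Take $\mathcal B$ from Lemma \ref{common}.

\emph{Encoding.} In each of the $n$ positions, User $j\in V$ sends $\phi(x)$ for an arbitrary $x\in A_j^m$. User 1 adds a word $b\in\mathcal B$ to this signal. At position $u$, Receiver $i$ observes $h_{i1}b_u+\phi(y_u)$ with $y_u\in Y_i^m$.

\emph{Decoding.} Compare two choices of all the messages. Suppose that $h_{i1}>0$ and $b\ne b'$. Then $b_u-b'_u\notin D_i$ at some position $u$, and the outputs differ there by at least one. In every other case the difference at position $u$ is $\phi(y_u-y'_u)$. By (\ref{sep}), this has magnitude at least one unless $y_u=y'_u$. Distinct outputs are therefore separated. Equal outputs imply that $y_u=y'_u$ for all $u$, and also that $b=b'$ if $i=1$. So Receiver $i$ recovers its whole message.

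The sum rate per position is at least
\[
m\rho+\log U-(1+1/l)^K\log M .
\]
All inputs have magnitude $O(mU)$, so $\log W\le2\sigma m+O(\log m)$. Letting $m$ and $l$ grow gives the bound.

In the integer case, first scale the primary code and the patches so that the primary code is integral. The code above is then integral. The map $x\mapsto\sum_{u=0}^{n-1}W^ux_u$ is injective on every output set, and the images have diameter at most $W^n-1$. Applying it to the codebooks gives a scalar code with at least the same efficiency.
\end{proof}

\subsection{Minimal Channels That Are Not Chains}
Call $H$ \emph{minimal} if it is not a chain but all its proper principal submatrices are chains. In this subsection and the next, $H$ is nonnegative, has unit diagonal, and is minimal, with user set $V$.

\begin{lem}
\label{short}
Let $f:V\to\R$, and suppose that a shortest cycle of $G_f$ has length at least four. Then this cycle covers $V$. Moreover, after scaling rows and columns and numbering the users along the cycle, all entries of $H$ other than the $h_{i,i+1}$ equal one. Consequently every receiver $r$ is obstructed on a set $S_r\subset V\setminus\{r\}$ with $|S_r|\le3$.
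\end{lem}
\begin{proof}
Let $S$ be the vertex set of the cycle, and replace $h_{ij}$ by $2^{f(i)-f(j)}h_{ij}$. A shortest cycle has no chords. Hence $H[S]$ now has $h_{i,i+1}\ne1$ and all other entries equal to one. Row $i$ either has a zero or has the cycle $\{i+1,i+3\}$. No row gives a potential, so $H[S]$ is not a chain and $S=V$.

For the last assertion, a row of $H$ without zeros has a cycle, because $H$ is not a chain. Its cycles avoid $r$, so a shortest one has length at most three.
\end{proof}

The next lemma bounds the number of different sets that one primary code must pack.

\begin{lem}
\label{ratios}
There is an absolute constant $m_0$ such that, for any $j,k\in V$, the ratio $h_{ik}/h_{ij}$ takes at most $m_0$ values over the receivers $i$ with $h_{ij},h_{ik}>0$.
\end{lem}
\begin{proof}
A matrix of the form described in Lemma \ref{short} has at most three such ratios. We may therefore assume that $G_f$ has a cycle of length at most three for every $f:V\to\R$. Suppose that $I\subset V\setminus\{j,k\}$ is a set of receivers whose values $a_{ij}-a_{ik}$ are finite and distinct. We derive a contradiction when $|I|$ exceeds an absolute constant. For each $v\in I$, minimality gives a potential $f_v$ on $V\setminus\{v\}$, which we normalize by $f_v(j)=0$.

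\emph{(a) Many of the potentials agree on each other's indices.} By (\ref{two}), after discarding at most half of $I$ we have $f_v(k)=\kappa$ for all $v\in I$. Also $f_v(i)\in\{a_{ji},-a_{ij}\}$. Color each pair $v<i$ in $I$ according to whether $f_v(i)=a_{ji}$ and whether $f_i(v)=a_{jv}$. By Ramsey's theorem we may replace $I$ by a monochromatic set of $47$ elements. For each of the $23$ elements $i$ in even positions there are then $p_i,\omega_i$ with
\[
f_v(i)=p_i\quad(v<i),\qquad f_v(i)=p_i+\omega_i\quad(v>i).
\]
For two such elements $i<i'$, the difference $f_v(i)-f_v(i')$ takes values of the form $x$, $x+\omega_i$ and $x+\omega_i-\omega_{i'}$. By (\ref{two}) these are not all distinct. Hence all nonzero $\omega_i$ are equal.

If $\omega_i\ne0$, then (\ref{two}) for the pairs $\{i,j\}$ and $\{i,k\}$ shows that $\{p_i,p_i+\omega_i\}$ contains both $-a_{ij}$ and $\kappa-a_{ik}$. Thus $a_{ij}-a_{ik}+\kappa\in\{0,\pm\omega_i\}$, which can happen for at most three $i$. Keep $20$ elements with $\omega_i=0$, and extend their functions to $V$ by $f_v(v)=p_v$. These functions agree at $j$ and on all $20$ elements.

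\emph{(b) Four of the functions are nested.} Each extended $f_v$ has a cycle $Z_v$ of length at most three, and $Z_v$ must contain $v$. Join $v$ to the other retained elements in $Z_v$. The resulting graph has at most $40$ edges on $20$ vertices, so it has an independent set $I_0$ of size four. For distinct $v,w\in I_0$, the function $f_w$ is a potential on $Z_v$ and $f_v$ is not. Therefore
\begin{equation}
\label{nonconst}
f_w-f_v\text{ is not constant on }Z_v .
\end{equation}
In particular, the four functions are distinct. All four satisfy (\ref{two}) on $V\setminus I_0$.

We claim that each difference $\delta=f_v-f_u$ of two of them takes only one nonzero value. Otherwise $\delta$ takes three distinct values at points $j,x,y\notin I_0$. Put $e=f_w-f_u$ for a third $w\in I_0$. Between two points of $V\setminus I_0$ at which $\delta$ differs, (\ref{two}) shows that $e$ or $e-\delta$ has increment zero. On a triple with three distinct values of $\delta$, the same alternative holds for two of the three pairs, so $e$ or $e-\delta$ is constant on the triple. Every other point of $V\setminus I_0$ forms such a triple with two of $j,x,y$. It follows that $e=0$ or $e=\delta$, a contradiction.

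The four functions are thus ordered pointwise, say $f^0\le f^1\le f^2\le f^3$. At each point they take at most two values, and $f^3-f^0$ has a single nonzero value $\omega$. Hence
\[
f^t-f^{t-1}=\omega\mathbf 1_{X_t}\qquad(t=1,2,3)
\]
for disjoint nonempty sets $X_1,X_2,X_3\subset V\setminus I_0$.

\emph{(c) Four nested functions are impossible.} Let $f^1=f_v$. By (\ref{nonconst}), $Z_v=\{v,x,y\}$ with $x\in X_1$ and $y\in X_2$. Choose $z\in X_3$. Each pair from $\{v,x,y,z\}$ has exactly two increments under the four functions. Both are attained by potentials on that pair: use $f^0$ and $f^3$ for the pairs containing $v$. By (\ref{two}), $G_{f^0}$ is a transitive tournament on these four points, and so it orders them linearly. The graphs of $f^1$, $f^2$ and $f^3$ arise from it by reversing the arcs between $\{x\}$, $\{x,y\}$ and $\{x,y,z\}$, respectively, and the remaining points.

Reversing both arcs at one vertex of a transitive triangle creates a cycle exactly when that vertex is the middle one. Since $Z_v$ is a cycle of $G_{f^1}$, the point $x$ lies between $v$ and $y$. Since $f^2$ and $f^3$ are potentials on $\{v,x,z\}$, neither $x$ nor $v$ is the middle of that triple. So $z$ lies between $v$ and $x$, and hence $x$ lies between $z$ and $y$. Then $\{x,y,z\}$ is a cycle of $G_{f^1}$ that avoids $v$, a contradiction.
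\end{proof}

\subsection{Primary Codes on Three Users}
Let $Q$ be an integer larger than a suitable absolute constant. All implied constants in this subsection are absolute. All primary codes constructed here are rational when $H$ is rational.

\begin{lem}
\label{local}
Let $S$ be a proper subset of $V$ with $|S|\le3$. There is a primary code with patches of size $O(Q\log Q)$ whose margin is at least $Q/4$ at every receiver obstructed on $S$, and at least $-O(\log Q)$ at every other receiver.
\end{lem}

Two kinds of patches will be used repeatedly. The \emph{trivial patch} $\{0\}$ has size at most $\rho$ and cost at most $\sum_j\log|A_j-A_j|$. For the second kind, suppose that $Y\subset\Z^d$, with $d\le2$, has diameter at most a positive integer $D$, and that its points are distinct modulo a lattice of index $M$. Let $T$ be the largest intersection of a coset of that lattice with $[QD]^d$. Then $|T|\ge(QD)^d/M$ and $|T+Y-Y|\le((Q+2)D)^d$. This \emph{lattice patch} has cost at most $\log M+O(1/Q)$ and size $O(\log(QD))$.

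Suppose that $\{j,k\}$ is a cycle of Receiver $r$. For receivers with $h_{ij},h_{ik}>0$, put
\[
u_i=\frac{h_{ik}h_{rj}}{h_{ij}h_{rk}} .
\]
Then $u_r=1$, while $u_j$ and $u_k$ differ from one whenever they are defined. If Users $j$ and $k$ send $A/h_{rj}$ and $B/h_{rk}$ and the others are silent, then $Y_i$ is a scaled copy of $A+u_iB$. Call the cycle \emph{hard} for $r$ if $u_j$ and $u_k$ are both defined and
\[
\{u_j,u_k\}=\{p,1/q\}\quad\text{for integers }2\le p,q\le Q^{3m_0}.
\]
Call it \emph{soft} otherwise. Exchanging $j$ and $k$ inverts all the $u_i$ and preserves this distinction.

Assign each receiver a \emph{level}, using the first of the following cases that applies:
\begin{itemize}
\item level 0, if its row has a zero in $S$;
\item level 1, if it has a soft cycle of length two in $S$;
\item level 2, if it has a hard cycle of length two in $S$;
\item level 3, if it has a cycle of length three in $S$;
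\item level 4, if it is not obstructed on $S$.
\end{itemize}

\begin{lem}
\label{basic}
For each receiver $r$ of level $\tau\le3$ there is a primary code, supported on $S$, with patches of size $O(Q\log Q)$ and the following margins: at least $Q$ at $r$, at least $-O(\log Q)$ at all receivers of level $\tau$ or higher, and at least $-O(Q)$ at all other receivers.
\end{lem}
\begin{proof}
For $\tau=0,2,3$ we construct a code with sizes $O(\log Q)$ and with the three margins at least $1/10$, $-O(1/Q)$ and $-3$. The product of $10Q$ copies is then as required.

\medskip\noindent{\bf Level 0.} Let $h_{rk}=0$ with $k\in S$, and let only User $k$ transmit, with $A_k=\{0,1\}$. A receiver that does not hear User $k$ has margin one with the trivial patch. Any other receiver sees a scaled copy of $\{0,1\}$, and a lattice patch gives margin at least $-O(1/Q)$.

\medskip\noindent{\bf Level 1.} Let $\{j,k\}\subset S$ be soft for $r$. One user will send a long box. The other will write its message in several bases at once, so that each receiver can read the base suited to its ratio.

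The height of a reduced fraction $s/t$ is $\max(s,t)$, and an irrational number has infinite height. By Lemma \ref{ratios} there is $F\in\{1,Q^3,\dots,Q^{3m_0}\}$ such that every $u_i$ has height either at most $F$ or greater than $Q^3F$. Call these ratios \emph{small} and \emph{large}. After exchanging $j$ and $k$ if necessary, neither $u_j$ nor $u_k$ is a small ratio with numerator one. Otherwise one of them would be $1/q$ and the other $p$, with $2\le p,q\le F$, and the cycle would be hard.

Take as bases the number $2$ and all numerators $s$ of small ratios with $2\le s\le Q$. For $a\in[2^Q]$, let $x(a)$ list the digits of $a$ in each of these bases, using a block of $\lceil Q/\log s\rceil$ digits for base $s$. Then $x(a)\in[Q]^d$ with $d=O(Q)$. Put
\[
L=Q^2F,\qquad A=\{x(a):a\in[2^Q]\},\qquad B=[L]^d .
\]
The rate is $\rho=Q+d\log L$. The trivial patch has margin at least $-Q-d$, which suffices at level 0. There are three cases for a receiver at which $u_i$ is defined.

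\emph{(i) $u_i=1/t$ is small.} The set $tA+B$ lies in $[L']^d$, where $L'=L(1+1/Q)$. The patch $L'[Q]^d$ has cost at most $d\log L+O(d/Q)$. The margin is therefore at least $Q-O(1)$. This case includes $r$.

\emph{(ii) $u_i=s/t$ is small and $s\ge2$.} Up to scale, $Y=tA+sB\subset[2sL]^d$. Let $e=s$ if $s\le Q$, and $e=2$ otherwise. Let $T_0$ consist of the vectors in $[s]^d$ whose entries in the block of base $e$ are congruent modulo $s$ to $te\nu$ with $0\le\nu<\lfloor s/e\rfloor$. Put $T=T_0+sL[Q]^d$.

Consider a sum $t_0+sLw+tx(a)+sb$. Reduce the block of base $e$ modulo $s$ and divide by $t$. Each entry becomes $e\nu$ plus a digit of $a$, a number in $[s]$. This determines $a$. After $tx(a)$ is subtracted, the mixed radix expansion determines $t_0$, $b$ and $w$. Thus $T$ is a patch, and the output determines both inputs. For either choice of $e$,
\[
|T|\ge\frac{(sQ)^d(1-1/Q)^Q}{Q2^Q},\qquad |T+Y-Y|\le\bigl(sL(Q+4)\bigr)^d .
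\]
The margin is at least $-\log Q-O(1)$.

\emph{(iii) $u=u_i$ is large.} Up to scale, $Y=A+uB$. Let $T_0$ consist of the vectors in $[2Q^2]^d$ that are even throughout the binary block, and put $T=T_0+uL[Q]^d$. In a sum $(t_0+x(a))+u(Lw+b)$, both parentheses lie in $[Q^3F]^d$. Since $u$ is large, the sum determines each of them. Parity in the binary block then determines $a$, and $t_0$, $b$ and $w$ follow. Here
\[
|T|=(2Q^3)^d2^{-Q},\qquad |T+Y-Y|\le(2Q^2+2Q)^d\bigl(L(Q+1)\bigr)^d ,
\]
so the margin is at least $-O(1)$.

Each of Receivers $j$ and $k$ either hears no interference or falls under (ii) or (iii). Hence this is a primary code. All sizes are $O(d\log Q)$, and two copies of the code give the stated margins.

\medskip\noindent{\bf Level 2.} Let $\{j,k\}\subset S$ be hard for $r$, and take $A=[p]$ and $B=[q]$. The sums $A+pB$ and $qA+B$ are direct, so this is a primary code. Its rate is $\log(pq)$, and the trivial patch has margin at least $-2$.

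Let $i$ have level two or higher. If $\{j,k\}$ is not a cycle of $i$, then $u_i\in\{p,1/q\}$. Otherwise the cycle is hard for $i$, so $p/u_i$ and $qu_i$ are integers. In both cases $u_i=s/t$ in lowest terms, with $p=s\alpha$ and $q=t\beta$ for integers $\alpha,\beta$. Up to scale, the output set is
\[
t[p]+s[q]=\bigl(t[s]+s[t]\bigr)+st\,[\alpha+\beta-1].
\]
The first summand is a complete residue system modulo $st$. The whole set is therefore a complete residue system modulo
\[
st(\alpha+\beta-1)\le st\alpha\beta=pq .
\]
A lattice patch gives margin at least $-O(1/Q)$. At $r$ the modulus is $p+q-1\le\frac34pq$, so the margin there exceeds $1/10$.

\medskip\noindent{\bf Level 3.} Number $S=\{1,2,3\}$ along the cycle of $r$. Scale the inputs so that row $r$ equals $(1,1,1)$ on $S$. Since $r$ has no cycle of length two in $S$, the rows of $H[S]$ are proportional to
\[
(1,a,1),\qquad(1,1,b),\qquad(a',1,1),\qquad a,b,a'\ne1 .
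\]
By minimality $H[S]$ is a chain. After a cyclic renumbering User 1 is its first user, which forces $a>0$ and $b=1/a$.

Let $(x_1,x_2,x_3)$ be the row of a receiver of level three or four. It has no cycle of length two in $S$, so
\[
x_2/x_1\in\{1,a\},\qquad x_3/x_2\in\{1,1/a\},\qquad x_1/x_3\in\{1,a'\}.
\]
It is therefore proportional to $(1,1,1)$ or to a row of $H[S]$. Only these four rows need to be considered.

Take $A_1=[n_1](1,0)$, $A_2=[n_2](-1,1)$ and $A_3=[n_3](0,-1)$, with lengths $n_e\ge2$ chosen below. The trivial patch has margin at least $-3$. For a row $x$, the output set is the image of the box $[n_1]\times[n_2]\times[n_3]$ under
\[
\pi(z)=(x_1z_1-x_2z_2,\ x_2z_2-x_3z_3).
\]
If $a'=0$, then Receiver 3 has level 0 and can decode, so its row needs no further attention. For a positive row, the kernel of $\pi$ in $\Z^3$ is trivial if the parameter in that row is irrational. For $a=s/t$ and $a'=s'/t'$ in lowest terms, the kernels for the three rows are generated by
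\[
(s,t,s),\qquad(t,t,s),\qquad(t',s',s').
\]
If $a$ is rational, assign the value $s$ to position 3 when $s\ge2$, and the value $t$ to position 2 otherwise. If $a'$ is a positive rational, assign $t'$ to position 1 when $t'\ge2$, and otherwise assign $s'$ to a free position among 2 and 3. All assigned values are at least two. Let $n_e$ be the value assigned to position $e$ if there is one and it is less than $2Q$. Let $n_e=2$ in all other cases. Each kernel generator $v$ now has a position with $v_e=n_e$ or $v_e\ge Qn_e$.

Suppose that the kernel is trivial or that some $v_e\ge Qn_e$. Then $\pi$ is injective on $\prod_e[Qn_e]$, and $\pi(\prod_en_e[Q])$ is a patch of cost at most $\rho+O(1/Q)$. Otherwise $v_e<Qn_e$ for all $e$, and, say, $v_1=n_1$. Then $\pi$ is injective on the slab $[n_1]\times\Z^2$, so
\[
T=\pi\bigl(\{0\}\times n_2[Q^2]\times n_3[Q^2]\bigr)
\]
is a patch. A point with first coordinate in $(-n_1,0)$ is moved into the slab by adding $v$. This gives $|T+Y-Y|\le n_1n_2n_3(Q^2+Q+1)^2$, and the cost is again at most $\rho+O(1/Q)$. In both cases $\pi$ is injective on the box, so we have a primary code.

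It remains to treat the row $(1,1,1)$. Put $m_e=n_e-1$, and write an output as $(z_1-z_2,z_2-z_3,z_3-z_1)$. The $e$th coordinate of a difference of outputs has magnitude at most $m_e+m_{e+1}$, with indices modulo three. Consider the lattice of vectors with coordinates
\[
n_{e+1}(k_e-k_{e+1})+m_e(k_e-k_{e+2})\quad(e=1,2,3),\qquad k\in\Z^3 .
\]
These coordinates sum to zero, and the lattice is the projection of the notched cube lattice of \cite{Stein}. If the $k_e$ are not all equal, one of them is a strict maximum or a strict minimum. The corresponding coordinate then has magnitude at least $n_{e+1}+m_e$. Hence the outputs are distinct modulo this lattice. Computed from the first two coordinates, its index is
\[
(n_2+m_1)(n_3+m_2)-n_2m_2=n_1n_2n_3-m_1m_2m_3\le\tfrac78\,n_1n_2n_3 .
\]
A lattice patch gives margin at least $\log(8/7)-O(1/Q)>1/10$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
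Receivers whose rows are positive and proportional on $S$ can share a code from Lemma \ref{basic}. By Lemma \ref{ratios} there are at most $m_0^2$ such classes. Level 0 needs at most three codes, one for each user in $S$. So a bounded number of codes serve all obstructed receivers.

Take $\Lambda^{3-\tau}$ copies of each code of level $\tau$, where $\Lambda$ is a large absolute integer. A receiver of level $\tau\le3$ gains at least $\Lambda^{3-\tau}Q$ from its own code. It loses $O(\Lambda^{2-\tau}Q)$ to the codes of higher level, which is at most half of this gain when $\Lambda$ is large. It loses $O(\log Q)$ to all remaining codes. Its margin is thus at least $Q/4$. A receiver of level 4 loses $O(\log Q)$ in total.
\end{proof}

\subsection{Proofs of the Main Theorems}
\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $H$ is a chain, and take a decodable code. Restrict to the active users and number them in chain order. Let $(d_j)$ be the difference of two distinct input tuples, and let $i$ be the least index with $d_i\ne0$. Then
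\begin{equation}
\label{conv}
\sum_jh_{1j}d_j=\frac{\alpha_1}{\alpha_i}\sum_jh_{ij}d_j ,
\end{equation}
and the right side is nonzero because Receiver $i$ decodes. Hence $\prod_j|\C_j|=|\Y_1|\le W^n$, so $\ef(\C)\le1$. A single user sending a long arithmetic progression approaches efficiency one.

Now suppose that $H$ is not a chain, and choose $V$ so that $H[V]$ is minimal. Scaling a row only scales its output set and patch, so we may normalize the diagonal while constructing the primary code. For each $r\in V$, apply Lemma \ref{local} to the set $S_r$ of Lemma \ref{short}. The product of the resulting codes has, at each receiver in $V$, margin at least $Q/4-O(K\log Q)$ and size $O(KQ\log Q)$. Take $Q$ to be a sufficiently large absolute multiple of $K^2$. Then $\mu\ge Q/8$ and $\sigma=O(QK\log K)$. Theorem \ref{pack} gives the result, after the constant is decreased so that a single code attains the bound.
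\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Receiver $i$ has the cycle $\{i+1,i+3\}$ if $K\ge4$, and the cycle $\{i+1,i+2\}$ if $K=3$. Thus $H$ is not a chain, and $\ef(H)>1$. If User $v$ is deleted, the order $v-1,v-2,\dots,v+1$ makes every entry on and above the diagonal equal to one. Fixing the codeword of User $v$ and applying the preceding converse gives $\prod_{j\ne v}|\C_j|\le W^n$. The product of these $K$ inequalities gives $\ef(\C)\le K/(K-1)$.
\end{proof}

\section{Back to Channels with Noise}
\label{sec:noisy}
\subsection{Gaussian Noise}
\begin{proof}[Proof of Corollary \ref{gauss}]
For an integer matrix, a decodable scalar integer code of efficiency $e$ makes every sum rate below $\frac e2\log P$ achievable \cite[Theorems 1 and 2]{JV}; see also \cite{NG}. In that scheme, lattice decoding delivers the outputs of a layered code modulo a prime that exceeds their range. This reduction is injective on each output set, whatever the signs of the gains. Apply the scheme to the scalar code of Theorem \ref{main}.
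\end{proof}

The bound has no additive loss. It therefore exceeds the time-sharing rate $\frac12\log(1+KP)$ above an SNR that depends on $K$ but not on the gains.

\subsection{Bounded Noise}
\begin{proof}[Proof of Corollary \ref{bounded}]
A code has zero error exactly when $d_i\ne0$ implies $\|\sum_jh_{ij}d_j\|_\infty\ge1$ for all codeword differences $(d_j)$. This condition also ignores signs, and decodable codes satisfy it. Layering the code of Theorem \ref{main} $k$ times gives amplitude $O_H(W^k)$ and sum rate $\ef(\C)\,k\log W$. This proves the second assertion.

If $|H|$ is a chain, (\ref{conv}) shows that distinct input tuples give outputs at the first receiver that are at least $\min_i|\alpha_1/\alpha_i|$ apart. These outputs lie in a cube of side $O_H(A)$, so $C_0(A)\le\log A+O_H(1)$. A single user attains this bound up to a constant.
\end{proof}

\section{Conclusion}
\label{sec:conc}
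For a real channel matrix with nonzero diagonal, zero-error codes have efficiency greater than one exactly when the matrix of absolute gains is not a chain. For $K\ge3$, the infimum of the efficiencies above one lies between $1+c/(K\log K)$ and $1+1/(K-1)$. The logarithm comes from the boundaries of the patches, and we do not know whether it can be removed. The constant $c$ obtained here is very small because of the use of Ramsey's theorem, and the codes are long. The exact efficiency of a general channel that is not a chain remains open.

\end{document}
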